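# ON THE POSTERIOR OF THE BAYESIAN MULTI-INDEX ADDITIVE MODEL: ADAPTIVE CONTRACTION, A BERNSTEIN–VON MISES THEOREM AND ITS SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayesian multi-index additive model (BMIAM) represents a regression function as a sum of ridge functions, each modeled by B-splines. We study its posterior under Gaussian errors, for a random-walk prior with a random number of knots and a soft bound on the coefficients. If the covariates are bounded and the Hölder smoothness $\kappa$ of the ridge functions does not exceed the order of the walk, a suitably scaled hyperprior gives the minimax contraction rate $n^{-\kappa/(2\kappa+1)}$, adaptively and with no logarithmic factor.

Our main results concern the indexes. Suppose that the covariates have a positive Lipschitz density on a ball, that no ridge function is a polynomial of low degree, and that the indexes satisfy a rank condition, which can hold with more indexes than covariates. If $\kappa>3/2$, the joint posterior of the indexes is asymptotically normal in total variation, with the semiparametric efficient covariance. This remains true when the number of indexes is unknown and strongly penalized. If $1<\kappa\le 3/2$, the posterior of the indexes contracts at the rate $n^{-(2\kappa-1)/(2\kappa+1)}$ up to logarithms. For $1<\kappa<3/2$, an example shows that this exponent cannot be improved.

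## CHAPTER 1. INTRODUCTION

A regression with many covariates is easier to fit and to interpret when the response depends on only a few linear combinations of them. The multi-index additive model, or projection pursuit regression (Friedman & Stuetzle, 1981), has the form

$$Y_i=\sum_{d=1}^D f_d(X_i\cdot\beta_d)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.0-1}$$

where $X_i\in\mathbb R^p$, the indexes $\beta_d$ are unit vectors, and the ridge functions $f_d$ are unknown.

On the frequentist side, Chen (1991) obtained the univariate rate for a spline estimator, Chiou & Müller (2004) proved asymptotic normality of index estimators, and Yuan (2011) studied identifiability. On the Bayesian side, Choi et al. (2011) and Dhara et al. (2020) established consistency for a single index. Alquier & Biau (2013) and Steffen (2023) gave adaptive PAC-Bayesian rates, up to logarithms, for single- and multi-index models. Collins et al. (2022) developed a sampler for (1.0-1) with unknown $D$.

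Liang (2022) proposed the BMIAM, which combines hyper-spherical coordinates with Bayesian B-splines. Theorem 1 of that work bounds the squared prediction error by a quantity of order $\{m+(\log n)^{D(p-1)+1}\}/n$, where $m$ is a given spline dimension. Its proof uses a fractional posterior with known variance. The bound omits the approximation error $m^{-2\kappa}$, so $m$ must be chosen large enough to absorb it. The theorem says nothing about the indexes, although the data analyses rely on their credible intervals.

In this article we strengthen that theorem, for Gaussian errors and the prior of Section 2.2, in three ways.

1. For bounded covariates, the ordinary posterior with unknown variance adapts to $\kappa$. It attains the minimax rate with no logarithm when the hyperprior is suitably scaled and $\kappa$ is at most the penalty order. No identifiability condition is needed (Theorem 1).
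2. Under the design, non-polynomiality and rank conditions B1–B3, and for $\kappa>3/2$, the same posterior satisfies an efficient Bernstein–von Mises theorem for all indexes jointly (Theorem 2). Here $D$ may exceed $p$, and it may be unknown if it is strongly penalized (Corollary 1).
3. Under B1–B3 and for $1<\kappa<3/2$, we find the exact worst-case exponent for the contraction of the indexes. It is smaller than $1/2$, so the threshold $3/2$ cannot be lowered (Theorem 3).

General semiparametric Bernstein–von Mises theorems are due to Castillo (2012a), Bickel & Kleijn (2012) and Castillo & Rousseau (2015). We borrow from this literature the change of variables along a least favorable direction. Rivoirard & Rousseau (2012) showed that adaptive priors can bias the posterior of a functional, and Castillo (2012b) exhibited a bias in curve alignment. The closest recent work that we know is Magra & van der Vaart (2026), which treats a scalar parameter of a linear operator in white noise, with rescaled Gaussian priors.

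These results do not settle the case of (1.0-1). The data choose the number of knots, the projected design densities vanish at their endpoints, and for $D>p$ the ridge functions are not identifiable even up to constants. To our knowledge, Theorems 2 and 3 have no counterpart in the literature on this model.

The rest of the article is arranged as follows. Chapter 2 gives the model, the prior and the results, and Chapter 3 discusses their limits. All proofs are in the appendix.

## CHAPTER 2. BAYESIAN MULTI-INDEX ADDITIVE MODEL WITH A RANDOM NUMBER OF KNOTS

### 2.1 Model Representation and Parametrization

Fix $p\ge2$ and $D\ge1$. As in Liang (2022), write $\beta_d=T(\theta_d)$, where $\theta_d\in\Theta=(0,\pi)\times(-\pi/2,\pi/2)^{p-2}$ and

$$T(\theta)_1=\prod_{i=1}^{p-1}\cos\theta_i,\qquad T(\theta)_j=\sin\theta_{j-1}\prod_{i=j}^{p-1}\cos\theta_i\quad(2\le j\le p).$$

The map $T$ is a diffeomorphism of $\Theta$ onto an open hemisphere. We denote its Jacobian by $\dot T$. For a tuple $v=(v_1,\dots,v_D)$ of functions on $[-1,1]$, put

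$$v[\theta](x)=\sum_{d=1}^Dv_d(x\cdot T(\theta_d)).$$

The regression function is $g=f[\theta]$. The data satisfy $Y_i=g_0(X_i)+\epsilon_i$, where $g_0(x)=\sum_df_d^0(x\cdot\beta_d^0)$ and the $\epsilon_i$ are independent $N(0,\sigma_0^2)$ with $\sigma_0>0$.

Fix a spline order $K\ge4$. For a power of two $m$, called the level, let $V_m$ be the space of splines of degree $K-1$ on $[-1,1]$ with simple knots $-1+2j/m$. We represent $f_d\in V_m$ by its coefficient vector $\eta_d\in\mathbb R^{m+K-1}$ in the uniform B-spline basis. The intercept is absorbed in the $f_d$.

### 2.2 Likelihood Function and Prior Distributions

With $\mathrm{RSS}(g)=\sum_i\{Y_i-g(X_i)\}^2$, the likelihood is

$$\mathcal L(g,\sigma)=(2\pi\sigma^2)^{-n/2}\exp\{-\mathrm{RSS}(g)/(2\sigma^2)\}.$$

Let the $\theta_d$ be independent and uniform on $\Theta$, and let $\sigma^2\sim IG(a_\sigma,b_\sigma)$. Give the level the prior

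$$\pi(m)\propto e^{-c_0m},\qquad m\ge m_0:=\exp(\sqrt{\log n}).$$

Fix a penalty order $1\le q\le K$, and let $\Delta^q$ denote $q$-th differences. Following Lang & Brezger (2004), given $m$ and independently over $d$, take

$$\eta_{d,1},\dots,\eta_{d,q}\sim N(0,\sigma_\eta^2),\qquad \Delta^q\eta_d\mid\tau_d\sim N(0,\tau_d^2\,\mathrm{Id}),\qquad\tau_d^2\sim IG(a_\tau,b_m).$$

We allow either $b_m=b_\tau$, as in Liang (2022), where $q=1$, or the calibrated scale $b_m=b_\tau m^2/n$. Finally, we multiply the joint prior by the soft bound

$$W(\eta)=\exp\{-n^{1/3}(|\eta|_\infty-\log n)_+\},$$

where $|\eta|_\infty$ is the largest absolute coefficient. This factor equals one unless some coefficient exceeds $\log n$. The result is a measure $\Pi$ of mass at most one, whose normalization does not affect the posterior. All hyperparameters are fixed positive numbers, and none depends on $\kappa$.

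### 2.3 Posterior Contraction of Model Prediction

Write $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. Let $C^\kappa$ be the Hölder space of functions whose derivative of order $\lceil\kappa\rceil-1$ is Hölder with exponent $\kappa-\lceil\kappa\rceil+1$.

**Assumption:**

**A1.** Every $X_i$ lies in the closed unit ball, and $\max_d\|f_d^0\|_{C^\kappa}\le L$ for some $0<\kappa\le K$.

**Theorem 1.** *Let the design be fixed and assume A1. There is a constant $C$ such that*

$$\mathbb E_0\,\Pi\big(\|g-g_0\|_n\le Cr_n\mid X,Y\big)\to1,$$

*uniformly over the designs, indexes and ridge functions allowed by A1, in each of the following cases:*

*(i) $r_n=(n/\log n)^{-\kappa/(2\kappa+1)}$, for either choice of $b_m$;*

*(ii) $r_n=n^{-\kappa/(2\kappa+1)}$, if $b_m=b_\tau m^2/n$ and $\kappa\le q$.*

The rate in (ii) is the minimax rate of univariate regression (Stone, 1982), which is a submodel. The indexes may coincide, and ridge functions may vanish. The use of a random scale to remove the logarithm is in the spirit of Gao & Zhou (2016).

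### 2.4 Posterior Limit of the Indexes

**Assumptions:**

**B1.** The $X_i$ are independent, and independent of the errors. Their common law $P$ has a density on the closed unit ball that is Lipschitz and bounded away from zero there.

**B2.** $\beta_d^0=T(\theta_d^0)$ with $\theta_d^0\in\Theta$, and no $f_d^0$ is a polynomial of degree at most $2D-2$.

**B3.** For some integer $0\le k_0<q$, the powers $(x\cdot\beta_d^0)^{k_0}$ span the homogeneous polynomials of degree $k_0$, and the powers $(x\cdot\beta_d^0)^{k_0+1}$ are linearly independent.

With $k_0=0$, B3 is the full-rank condition of Liang (2022). More generally, the $j$-th powers of linear forms span all forms of degree $j$, so $D$ generic ones have maximal rank. Hence B3 holds for almost every $\theta^0$ whenever $D\le\binom{p+q-1}{q}$. In particular, it allows $D>p$ as soon as $q\ge2$.

For $\kappa>1$, define the score $S=(S_1,\dots,S_D)$ by

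$$S_d(x)=(f_d^0)'(x\cdot\beta_d^0)\,\dot T(\theta_d^0)^\top x.$$

Let $\mathcal H$ be the space of sums of square-integrable ridge functions with indexes $\beta_1^0,\dots,\beta_D^0$. It is closed in $L^2(P)$ by Lemma 2. Let $\tilde S$ be $S$ minus its coordinatewise projection onto $\mathcal H$, and put

$$\mathcal I=P(\tilde S\tilde S^\top),\qquad Z_n=n^{-1/2}\sum_i\epsilon_i\tilde S(X_i).$$

Then $\sigma_0^{-2}\mathcal I$ is the efficient information for $\theta$, and it is nonsingular by Lemma 3. Since the posterior is exchangeable in the components, we label each draw so that $|\theta-\theta^0|$ is smallest.

**Theorem 2.** *Assume A1 with $\kappa>3/2$, and B1–B3. For either choice of $b_m$,*

$$\Big\|\Pi\big(\sqrt n(\theta-\theta^0)\in\cdot\mid X,Y\big)-N\big(\mathcal I^{-1}Z_n,\ \sigma_0^2\mathcal I^{-1}\big)\Big\|_{TV}\to0\quad\text{in probability}.$$

Thus the posterior median of each angle is efficient, and its equal-tailed credible interval has asymptotically exact coverage. With the calibrated scale and $3/2<\kappa\le q$, a single posterior is both minimax for prediction and efficient for the indexes.

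### 2.5 Selection of the Number of Indexes

**Corollary 1.** *Let the truth have $D_0$ terms and satisfy the assumptions of Theorem 2 with $D=D_0$. Combine the measures $\Pi$ for $D=1,2,\dots$ with weights $\exp(-Dn^{1/4})$. Then $\Pi(D=D_0\mid X,Y)\to1$ in probability. Consequently, the conclusions of Theorems 1 and 2 hold at this truth with $D$ unknown.*

### 2.6 The Smoothness Threshold

**Theorem 3.** *Let $\varrho_\kappa=(2\kappa-1)/(2\kappa+1)$, and take either choice of $b_m$.*

*(i) Assume A1 with $1<\kappa\le3/2$, and B1–B3. For some $C$,*

$$\Pi\big(|\theta-\theta^0|\le n^{-\varrho_\kappa}(\log n)^C\mid X,Y\big)\to1\quad\text{in probability}.$$

*(ii) Let $1<\kappa<3/2$ and $\varrho>\varrho_\kappa$. There is a fixed truth with $p=2$ and $D=1$, satisfying A1 and B1–B3, such that along a subsequence*

$$\Pi\big(|\theta-\theta^0|\le n^{-\varrho}\mid X,Y\big)\to0\quad\text{in probability}.$$

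*Along this subsequence, the coverage of equal-tailed credible intervals of any fixed level tends to zero.*

Since $\varrho_\kappa<1/2$ for $\kappa<3/2$, even root-$n$ contraction can fail for smoothness between $1$ and $3/2$. The cause is that the derivative of a spline leaves the spline space. Tilting the index can therefore absorb part of the approximation error of the ridge function.

## CHAPTER 3. DISCUSSION

Under B1–B3, the credible intervals for the indexes of the BMIAM are asymptotically valid when $\kappa>3/2$, and they can fail when $1<\kappa<3/2$. At $\kappa=3/2$ we obtain the root-$n$ rate only up to logarithms, and the Bernstein–von Mises property remains open.

Theorem 3(ii) concerns these spline posteriors and is not a minimax lower bound. Corollary 1 is pointwise in the truth, because its penalty discards components that vanish quickly with $n$. Other design domains, polynomial ridge functions of low degree, and growing $p$ are not covered by Theorems 2 and 3.

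## BIBLIOGRAPHY

Alquier, P., & Biau, G. (2013). Sparse single-index model. *Journal of Machine Learning Research*, 14, 243–280.

Bickel, P. J., & Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *The Annals of Statistics*, 40, 206–237.

Castillo, I. (2012a). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields*, 152, 53–99.

Castillo, I. (2012b). Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A*, 74, 194–221.

Castillo, I., & Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *The Annals of Statistics*, 43, 2353–2383.

Chen, H. (1991). Estimation of a projection-pursuit type regression model. *The Annals of Statistics*, 19, 142–157.

Chiou, J.-M., & Müller, H.-G. (2004). Quasi-likelihood regression with multiple indices and smooth link and variance functions. *Scandinavian Journal of Statistics*, 31, 367–386.

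Choi, T., Shi, J. Q., & Wang, B. (2011). A Gaussian process regression approach to a single-index model. *Journal of Nonparametric Statistics*, 23, 21–36.

Collins, G., Francom, D., & Rumsey, K. (2022). Bayesian projection pursuit regression. arXiv:2210.09181.

de Boor, C. (2001). *A practical guide to splines*. Springer.

Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

Dhara, K., Lipsitz, S., Pati, D., & Sinha, D. (2020). A new Bayesian single index model with or without covariates missing at random. *Bayesian Analysis*, 15, 759–780.

Diaconis, P., & Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5, 175–191.

Friedman, J. H., & Stuetzle, W. (1981). Projection pursuit regression. *Journal of the American Statistical Association*, 76, 817–823.

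Gao, C., & Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *The Annals of Statistics*, 44, 318–345.

Ghosal, S., & van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35, 192–223.

Lang, S., & Brezger, A. (2004). Bayesian P-splines. *Journal of Computational and Graphical Statistics*, 13, 183–212.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Liang, Z. (2022). *On the Bayesian multiple index models*. Doctoral dissertation, Temple University.

Magra, A., & van der Vaart, A. (2026). Efficient Bayesian inference in strictly semi-parametric linear inverse problems. arXiv:2602.00901.

Petersen, B. E., Smith, K. T., & Solmon, D. C. (1979). Sums of plane waves, and the range of the Radon transform. *Mathematische Annalen*, 243, 153–161.

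Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 155–189.

Rivoirard, V., & Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *The Annals of Statistics*, 40, 1489–1523.

Steffen, M. F. (2023). PAC-Bayes bounds for high-dimensional multi-index models with unknown active dimension. arXiv:2303.13474.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10, 1040–1053.

Yuan, M. (2011). On the identifiability of additive index models. *Statistica Sinica*, 21, 1901–1911.

## APPENDIX. PROOFS

### A.1 Notation and Spline Facts

The positive constants $c,C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$. We write $a\lessapprox b$, or $a=\tilde O(b)$, for $|a|\le(\log n)^Cb$. Powers of $\log n$ are fixed in the order in which they appear, and each is $o(m_0^c)$.

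Let $P_n$ be the empirical measure and $\|\cdot\|$ the norm of $L^2(P)$. Let $\|\cdot\|_w$ be the norm of $L^2(w)$, where $w(t)\propto(1-t^2)^{(p-1)/2}$ is the density of a coordinate of a uniform point in the ball. Under B1, $\|v[\theta]\|\lesssim\|v\|_w$ for every $\theta$.

We use the following facts (see de Boor, 2001).

**(S1)** The B-splines are nonnegative and sum to one. On each knot interval, the $K$ active ones form a basis of the polynomials of degree below $K$. We have $V_m\subset V_{2m}$, and refinement does not increase $|\eta|_\infty$.

**(S2)** For $j\le K$, polynomials of degree below $j$ correspond to coefficient sequences that are polynomial of degree below $j$.

**(S3)** If $f\in C^\kappa$ with $\kappa\le K$, some $s\in V_m$ has bounded coefficients $\eta^*$ and $\|s-f\|_\infty\lesssim m^{-\kappa}$. Moreover, $\|s'-f'\|_\infty\lesssim m^{1-\kappa}$ if $\kappa>1$, and $|\Delta^q\eta^*|_\infty\lesssim m^{-\kappa}$ if $\kappa\le q$.

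For (S3), extend $f$ to the line. Take as $j$-th coefficient that of the polynomial interpolating $f$ at $K$ equispaced points of the first knot interval in the support of the $j$-th B-spline. This rule is local, bounded and exact on polynomials of degree below $K$. Comparison with Taylor polynomials and (S2) give the bounds.

**(S4)** For $s\in V_m$, we have $\|s'\|_\infty\lesssim m\|s\|_\infty$, $\|s''\|_\infty\lesssim m\|s'\|_\infty$ and $\|s'\|_w\lesssim m\|s\|_w$.

These follow from equivalence of norms on each knot interval. After rescaling the interval to $[0,1]$, $w$ is comparable to a multiple of $1$, $y^{(p-1)/2}$ or $(1-y)^{(p-1)/2}$.

Put $k=m+K-1-q$, and let $\varphi$ be the $N(0,\sigma_\eta^2)$ density. Integrating out $\tau_d$, the density of $\eta_d$ before multiplication by $W$ is

$$\pi_m(\eta_d)=\prod_{j\le q}\varphi(\eta_{d,j})\,\frac{\Gamma(a_\tau+k/2)\,b_m^{a_\tau}}{\Gamma(a_\tau)(2\pi)^{k/2}}\Big(b_m+\tfrac12|\Delta^q\eta_d|^2\Big)^{-a_\tau-k/2}.\tag{A.1}$$

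In particular,

$$\pi_m(\eta_d)\ge e^{-Cm\log n}\quad\text{if }m_0\le m\le n\text{ and }|\eta_d|_\infty\le2\log n.\tag{A.2}$$

Integrating out $\sigma$ gives $\bar{\mathcal L}(g)\propto\{2b_\sigma+\mathrm{RSS}(g)\}^{-a_\sigma-n/2}$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Assume A1. Let $m_0\le\nu=o(n)$, and suppose $\Pi(\|g-g_0\|_\infty^2\le C\nu/n)\ge e^{-C\nu}$. For some $C_1$, the posterior probability of*

$$\{m\le C_1\nu,\quad|\eta|_\infty\le\log n+C_1\nu n^{-1/3},\quad\|g-g_0\|_n^2\le C_1\nu/n\}$$

*tends to one in probability.*

*Proof.* Condition on the design. Suppose the Kullback–Leibler divergence and the variance of the log-likelihood ratio are at most $t$ on a set of prior mass $\pi$. Then the integrated likelihood ratio is at least $\pi e^{-2t}$ with probability at least $1-1/t$ (Ghosal & van der Vaart, 2007, Lemma 10). Apply this to the given set, with $|\sigma^2-\sigma_0^2|\le n^{-1/2}$. With probability tending to one,

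$$\int\frac{\mathcal L(g,\sigma)}{\mathcal L(g_0,\sigma_0)}\,d\Pi\ge e^{-C\nu}.\tag{A.3}$$

The likelihood ratio has mean one. Hence sets of prior mass at most $e^{-(C+1)\nu}$ have vanishing posterior probability. This gives the first two bounds, from the tail of $\pi(m)$ and from $W$.

On the remaining set $|\eta|_\infty\le n$, so rounding $\theta$ to an $n^{-5}$-grid changes $g$ by $O(n^{-3})$. For each grid point, the vectors $\{(g-g_0)(X_i)\}_i$ lie in a linear space of dimension $O(\nu)$. By a chi-square bound and a union bound, the projections of $(\epsilon_i)_i$ on all these spaces have squared length $O(\nu)$, with probability tending to one. Therefore

$$\mathrm{RSS}(g)-\mathrm{RSS}(g_0)\ge\tfrac n2\|g-g_0\|_n^2-C_2\nu.\tag{A.4}$$

Also $\mathrm{RSS}(g_0)/n\to\sigma_0^2$. So $\|g-g_0\|_n^2>C_3\nu/n$ implies $\bar{\mathcal L}(g)\le\bar{\mathcal L}(g_0)e^{-c(C_3/2-C_2)\nu}$. By Markov's inequality, $\bar{\mathcal L}(g_0)\le n\mathcal L(g_0,\sigma_0)$ with probability at least $1-1/n$. Taking $C_3$ large and comparing with (A.3) finishes the proof. □

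*Proof of Theorem 1.* After reflecting ridge functions, we may take each $\theta_d^0$ in the closure of $\Theta$. Let $\eta^*$ be given by (S3). Restrict $\theta$ to $|\theta-\theta^0|\le n^{-2}$, a set of prior mass at least $n^{-C}$.

For (i), take $m\asymp(n/\log n)^{1/(2\kappa+1)}$. On $|\eta-\eta^*|_\infty\le n^{-2}$ we have $W=1$ and $\|g-g_0\|_\infty\lesssim m^{-\kappa}$. By (A.2), Lemma 1 applies with $\nu=m\log n$.

For (ii), take $m\asymp n^{1/(2\kappa+1)}$. On $|\eta-\eta^*|_\infty\le m^{-\kappa}$ we have

$$b_m+\tfrac12|\Delta^q\eta_d|^2\asymp b_m\asymp m^{1-2\kappa}.$$

By Stirling's formula, (A.1) is at least $e^{-Cm}m^{\kappa k}$ there. The cube has volume $(2m^{-\kappa})^{k+q}$ for each $d$, so its prior mass is at least $e^{-Cm}$. Lemma 1 applies with $\nu=m$. All constants are uniform under A1. □

### A.3 Stability and the Least Favorable Direction

From now on assume B1–B3. Let $\mathcal Q$ be the space of $D$-tuples of polynomials of degree at most $k_0$, and let $Q$ be the $L^2(w)$ projection onto it. Closedness of sums of ridge spaces goes back to Petersen et al. (1979). We need a version that is uniform in the indexes.

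**Lemma 2.** *For $\theta$ near $\theta^0$ and all $v\in L^2(w)^D$, we have $\|v-Qv\|_w\lesssim\|v[\theta]\|$. The space $\mathcal H$ is closed. There are linear maps $A_\theta$ of $\mathcal Q$, smooth in $\theta$ near $\theta^0$, with $A_{\theta^0}=\mathrm{Id}$ and*

$$(A_\theta\phi)[\theta]=\phi[\theta^0]\qquad(\phi\in\mathcal Q).$$

*Proof.* Differentiate the powers in B3 along a direction orthogonal to no $\beta_d^0$. This shows that the $j$-th powers are independent for all $j>k_0$, and span the forms of degree $j$ for all $j\le k_0$. In particular, no two indexes are parallel.

By B1 we may replace $P$ by the uniform law on the ball. Let $C_j$ be the orthonormal Gegenbauer polynomials for $w$. We use three classical facts (see Petrushev, 1998):

- $C_j(x\cdot\beta)$ is orthogonal to all polynomials of degree below $j$.
- Its inner product with $C_j(x\cdot\tilde\beta)$ is $C_j(\beta\cdot\tilde\beta)/C_j(1)$.
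- $C_j(t)/C_j(1)\to0$ uniformly on compact subsets of $(-1,1)$.

Thus the squared norm of $v[\theta]$ is $\sum_j\hat v_j^\top G_j(\theta)\hat v_j$, where $\hat v_j\in\mathbb R^D$ collects the $j$-th Gegenbauer coefficients and $G_j(\theta)$ is the Gram matrix of the $C_j(x\cdot\beta_d)$. We have $G_j(\theta)\to\mathrm{Id}$ uniformly near $\theta^0$. For $j>k_0$, $G_j(\theta^0)$ is nonsingular, because the leading forms are independent. Continuity gives the inequality. It follows that $\mathcal H$ is the sum of a closed space and a finite-dimensional one.

The map $L_\theta\phi=\phi[\theta]$ sends $\mathcal Q$ onto the polynomials in $x$ of degree at most $k_0$ when $\theta=\theta^0$, and hence also nearby. Let $L_\theta^+$ be a smooth right inverse, and take $A_\theta=\mathrm{Id}+L_\theta^+(L_{\theta^0}-L_\theta)$. □

The next proof annihilates ridge functions by differentiation, as in Diaconis & Shahshahani (1984).

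**Lemma 3.** *There is $c>0$ with the following property. If $g$ is a sum of at most $D$ continuous ridge functions with angles in $\Theta$, and $\|g-g_0\|\le c$, then $g$ has exactly $D$ terms and, after relabeling, $|\theta-\theta^0|\lesssim\|g-g_0\|$. Moreover, $\mathcal I$ is nonsingular when $\kappa>1$.*

*Proof.* Let $g$ have $\bar D\le D$ terms, and fix $j$. For $e\ne j$, fix $y_e\perp\beta_e^0$ with $y_e\cdot\beta_j^0\ne0$. Let $s_{dj}$ be the sine of the angle between $\beta_d$ and $\beta_j^0$. Choose a unit vector $z_d\perp\beta_d$ with $z_d\cdot\beta_j^0=s_{dj}$.

The operator $\prod_{e\ne j}\partial_{y_e}\prod_{d\le\bar D}\partial_{z_d}$ has order $\bar N\le2D-1$. In the sense of distributions, it maps $g_0-g$ to a fixed nonzero multiple of

$$\Big(\prod_ds_{dj}\Big)\,(f_j^0)^{(\bar N)}(x\cdot\beta_j^0).$$

By B2 this derivative is not zero. Pairing with a fixed test function in the open ball gives $\prod_ds_{dj}\lesssim\|g-g_0\|$.

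Choose $s_0\in(0,1)$ so that no line makes a sine below $s_0$ with two true indexes. If $\|g-g_0\|$ is small, every $j$ has some $d$ with $s_{dj}<s_0$. This forces $\bar D=D$ and a one-to-one matching. The unmatched factors are at least $s_0$, so the matched one is $O(\|g-g_0\|)$. Since $\beta_j^0$ is interior to the hemisphere, the bound on $\theta$ follows.

If $u^\top\mathcal Iu=0$, then $u\cdot S=v[\theta^0]$ for some $v$. Put $z=\dot T(\theta_j^0)u_j$, which is orthogonal to $\beta_j^0$. Applying $\partial_z\prod_{e\ne j}\partial_{y_e}^2$ to both sides gives $|z|^2(f_j^0)^{(2D-1)}=0$. Hence $u_j=0$ for every $j$. □

By Lemma 2, $S-\tilde S=\gamma[\theta^0]$ for a tuple $\gamma$ of $\mathbb R^{D(p-1)}$-valued functions in $L^2(w)$. This is the least favorable direction.

**Lemma 4.** *Assume A1 with $1<\kappa<2$, and put $\alpha=\kappa-1$. Then $\gamma$ is bounded. For each $m$ there is a tuple $\gamma^m$ of level-$m$ splines, with coefficients $\xi^m$, such that*

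$$|\xi^m|_\infty\lesssim1,\qquad\|\gamma-\gamma^m\|_w\lesssim m^{-\alpha},\qquad|\Delta^q\xi^m|\lesssim m^{1/2-\alpha}.$$

*Proof.* Argue coordinatewise. Let $E_d\psi(t)$ be the conditional mean of $\psi(X)$ given $X\cdot\beta_d^0=t$, computed by integrating the density over the slice. The normal equations are

$$\gamma_d=E_dS-\sum_{e\ne d}E_d\psi_e,\qquad\psi_e(x)=\gamma_e(x\cdot\beta_e^0).$$

We use the right side as the version of $\gamma_d$, and show that $\gamma_d(\cos\omega)$ is $\alpha$-Hölder on $[0,\pi]$.

Parametrize the slice as $x=\beta_d^0\cos\omega+z\sin\omega$, with $z$ in the unit ball of $(\beta_d^0)^\perp$. This shows that $E_d\psi(\cos\omega)$ is $\alpha$-Hölder in $\omega$ on any interval whose slices lie in a region where $\psi$ is $\alpha$-Hölder. That covers $E_dS$. For $E_d\psi_e$ we proceed in four steps.

1. The joint density of $(X\cdot\beta_d^0,X\cdot\beta_e^0)$ at $(t,y)$ is $O\{(1-y^2)^{(p-2)/2}\}$. Since $\int(1-y^2)^{(p-3)/2}dy<\infty$, Cauchy–Schwarz bounds $E_d\psi_e$ on compact subsets of $(-1,1)$. So every $\gamma_d$ is bounded on such sets.
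2. For $t$ near $\pm1$, the slice lies in a small cap on which $x\cdot\beta_e^0$ stays in a compact subset of $(-1,1)$. By Step 1, every $\gamma_d$ is bounded on $(-1,1)$.
3. Choose a vector $a$ with $a\cdot\beta_d^0=1$ and $a\cdot\beta_e^0=0$. Translation by $(\tilde t-t)a$ maps one slicing hyperplane to another and preserves $\psi_e$. For $t,\tilde t$ in a compact subset of $(-1,1)$, it changes the density, extended by zero, by $O(|t-\tilde t|)$ in $L^1$ of the hyperplane. Since $\psi_e$ is bounded, $E_d\psi_e$ is locally Lipschitz. So every $\gamma_d$ is locally $\alpha$-Hölder on $(-1,1)$.
4. By Step 3, $\psi_e$ is $\alpha$-Hölder on the caps of Step 2. The slice parametrization gives the claim near $\omega=0$ and $\omega=\pi$.

Let $\xi^m_{d,j}$ be the value of $\gamma_d$ at any point of $[-1,1]$ in the support of the $j$-th B-spline. On a bounded number of knot intervals adjacent to the $j$-th one from the nearer endpoint, $\omega$ varies by $O\{(mj)^{-1/2}\}$. The squared oscillations of $\gamma_d$ therefore sum to

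$$O\Big(\sum_{j\le m}(mj)^{-\alpha}\Big)=O(m^{1-2\alpha}).$$

This bounds $|\Delta\xi^m|^2$, hence $|\Delta^q\xi^m|^2$, and by (S1) also $m\|\gamma-\gamma^m\|_w^2$. □

### A.4 Expansion of the Posterior

Assume A1 with $\kappa>1$. Let $M$ be a power of two with $n^c\le M\le n^{1/3-c}$, and put $\delta=\sqrt{M/n}$. Then $M\delta\to0$ polynomially fast. In this section we suppose the following.

**(H1)** The posterior probability of $\{m\le M,\ |\eta|_\infty\le\log n+1,\ \|g-g_0\|_n\lessapprox\delta\}$ tends to one.

**(H2)** Some $f^*\in V_M^D$ satisfies $\|f^*-f^0\|_\infty+M^{-1}\|(f^*-f^0)'\|_\infty\lessapprox\delta$.

**(H3)** The tuple $\gamma$ is bounded. For $m_0\le m\le M$ there are level-$m$ splines $\gamma^m$, with bounded coefficients $\xi^m$, such that $\|\gamma-\gamma^m\|_w\lesssim m^{-c}$.

**Empirical bounds.** The functions $\psi$ used below belong to $O(\log n)$ families. Each family has $O(M)$ parameters in $[-n,n]$, and is bounded and Lipschitz in these parameters, in supremum norm, with constant $n^C$. It therefore has nets of any polynomial accuracy with log-cardinality $O(M\log n)$. Bernstein's inequality and the Gaussian tail bound give, simultaneously and with probability tending to one,

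$$\begin{aligned}|(P_n-P)\psi|&\lessapprox\delta\|\psi\|+\delta^2\|\psi\|_\infty+n^{-4},\\|P_n(\epsilon\psi)|&\lessapprox\delta\|\psi\|_n+n^{-4},\\\big|\|\psi\|_n-\|\psi\|\big|&\lessapprox\delta\|\psi\|_\infty+n^{-2}.\end{aligned}\tag{A.5}$$

The third line follows from the first, applied to $\psi^2$. The terms $n^{-4}$ and $n^{-2}$ contribute $o(1)$ to every final bound, and we omit them.

**Localization.** Put $u=\theta-\theta^0$ and $h=\sqrt n\,u$. On the set in (H1), (A.5) gives $\|g-g_0\|\lessapprox\delta$. Lemma 3 then gives $|u|\lessapprox\delta$. Since $f^0$ is Lipschitz, Lemma 2 gives

$$\|(\mathrm{Id}-Q)(f-f^0)\|_w\lessapprox\delta.\tag{A.6}$$

Relabeling multiplies the posterior density near $\theta^0$ by the constant $D!$, which plays no role below.

**Change of variables.** For $f\in V_m^D$, put

$$\phi=Q(f-f^0),\qquad e=f-f^0-\phi,\qquad\rho=f[\theta^0]-g_0,$$

and define

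$$\Phi_uf=f+(A_\theta-\mathrm{Id})\phi-u\cdot\gamma^m.$$

The polynomial part $\phi$ need not be small, because it is not identifiable. The middle term moves it so that it leaves the likelihood unchanged. Indeed, by Lemma 2,

$$g_{u,f}:=(\Phi_uf)[\theta]=(f^0+e-u\cdot\gamma^m)[\theta]+\phi[\theta^0].\tag{A.7}$$

The map $\Phi_u$ is an affine bijection of $V_m^D$, with determinant $\det A_\theta=1+O(|u|)$. From now on we write the posterior spline as $\Phi_uf$ and use $(h,m,f)$ as coordinates.

Let $\mathcal U=\{|u|\le\delta(\log n)^C\}$. Let $\mathcal F$ be the set of $(m,f)$ such that $m\le M$, the coefficients $\eta$ of $f$ are at most $2\log n$ in absolute value, and $\|e\|_w+\|\rho\|\lessapprox\delta$.

If $f$ or $\Phi_uf$ has coefficients $O(\log n)$, their difference has coefficients $O(|u|\log n)$. If also $\|e\|_w\lessapprox\delta$, then (S4) applied to the spline $f-\phi-f^*$, together with (H2), gives

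$$\|e'\|_w\lessapprox M\delta,\qquad\|e'\|_\infty\lessapprox M.\tag{A.8}$$

For a Lipschitz tuple $v$, integration along the segment from $\theta^0$ to $\theta$ gives $\|v[\theta]-v[\theta^0]\|\lesssim|u|\|v'\|_w$. Hence (A.7) and (A.8) imply $\|g_{u,f}-g_{0,f}\|\lesssim|u|$. Combining this with (A.6) for $\Phi_uf$ shows that $\mathcal U\times\mathcal F$ has posterior probability tending to one.

Define

$$\zeta=\sqrt n\,P_n\big\{(\epsilon-\rho)\,(\gamma-\gamma^m)[\theta^0]\big\},$$

which depends on $(m,f)$ but not on $u$, and

$$\mathrm{pen}=-\Big(a_\tau+\frac k2\Big)\sum_d\log\frac{b_m+\frac12|\Delta^q(\eta_d-\xi_d^mu)|^2}{b_m+\frac12|\Delta^q\eta_d|^2}.$$

**Lemma 5.** *Assume (H1)–(H3). Let $F(h,f)$ be the posterior density in the new coordinates, with $\sigma$ and $\tau$ integrated out. Uniformly on $\mathcal U\times\mathcal F$, in probability,*

$$\log\frac{F(h,f)}{F(0,f)}=\frac{2h\cdot(Z_n+\zeta)-h^\top\mathcal Ih}{2\sigma_0^2}+\mathrm{pen}+\tilde O\Big(\frac{M^2|h|}{\sqrt n}\Big)+o\big(1+|h|^2+|h||\zeta|\big).$$

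*Proof.* By (A.7),

$$g_{u,f}-g_{0,f}=u\cdot\tilde S+u\cdot(\gamma-\gamma^m)[\theta^0]+R,$$

where

$$R=\big(e[\theta]-e[\theta^0]\big)+\big(f^0[\theta]-f^0[\theta^0]-u\cdot S\big)-u\cdot\big(\gamma^m[\theta]-\gamma^m[\theta^0]\big).$$

By (A.8), the first term is $\tilde O(|u|M\delta)$ in $L^2(P)$ and $\tilde O(|u|M)$ in supremum norm. By (H2) and (S4), $\|(f^*)''\|_\infty\lesssim M$. So $(f^0)'$ oscillates by $\tilde O(M\delta)$ over distances $O(|u|)$, and the second term is uniformly $\tilde O(|u|M\delta)$. The third term is uniformly $O(|u|^2M)$. Thus (A.5) gives

$$\|R\|_n\lessapprox|u|M\delta.$$

Since $\|\rho\|_\infty\lessapprox1$, we also have $\|\rho\|_n\lessapprox\delta$. Therefore

$$|P_n\{(\epsilon-\rho)\psi\}|\lessapprox\delta\|\psi\|_n\tag{A.9}$$

for all $\psi$ in our families. In particular, $n|P_n\{(\epsilon-\rho)R\}|\lessapprox M^2|h|/\sqrt n$.

Next, $P(\rho\tilde S)=0$ because $\rho\in\mathcal H$. So (A.5) gives $\sqrt n|P_n(\rho\tilde S)|\lessapprox M/\sqrt n$. By (H3) and the law of large numbers,

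$$n\|g_{u,f}-g_{0,f}\|_n^2=h^\top\mathcal Ih+o(1+|h|^2).\tag{A.10}$$

Since $Y-g_{0,f}=\epsilon-\rho$, these bounds yield

$$\mathrm{RSS}(g_{u,f})-\mathrm{RSS}(g_{0,f})=h^\top\mathcal Ih-2h\cdot(Z_n+\zeta)+\tilde O(M^2|h|/\sqrt n)+o(1+|h|^2).$$

Both sums of squares are $n\sigma_0^2\{1+o(1)\}$ uniformly. The change in $\log\bar{\mathcal L}$ is therefore this difference times $-\{1+o(1)\}/(2\sigma_0^2)$.

It remains to treat the prior. Since $k_0<q$, (S2) shows that $\Delta^q$ annihilates the coefficients of $(A_\theta-\mathrm{Id})\phi$. The last factor of (A.1) therefore contributes exactly $\mathrm{pen}$. The logarithms of the Gaussian factors, of $W$ and of the Jacobian change by $\tilde O(n^{1/3}|u|)=o(|h|)$. The prior on $\theta$ is constant. □

### A.5 Proofs of Theorem 2, Theorem 3(i) and Corollary 1

Lowering $\kappa$ if necessary, assume $\kappa<2$, and put $\alpha=\kappa-1$. Let $M$ be the least power of two above $n^{1/(2\kappa+1)}\log n$. Then (H1) follows from Lemma 1 as applied for Theorem 1(i), (H2) from (S3), and (H3) from Lemma 4. Moreover,

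$$\delta\lessapprox M^{-\kappa},\qquad M^2/\sqrt n\lessapprox M^{1/2-\alpha}.$$

For a sufficiently large $C$, put

$$E_n=(\log n)^C\big(m_0^{1/2-\alpha}+M^{1/2-\alpha}\big).$$

The function $y\mapsto\log(b+|y|^2/2)$ is $(2b)^{-1/2}$-Lipschitz. Also $m/\sqrt{b_m}\lesssim\sqrt n$ for either choice of $b_m$. By Lemma 4,

$$|\mathrm{pen}|\lesssim m^{1/2-\alpha}|h|\le E_n|h|.\tag{A.11}$$

Cauchy–Schwarz does not control $\zeta$ well enough, because the posterior may choose $m$ much smaller than $M$. We show instead that it does so only when the residuals are nearly orthogonal to the relevant splines at every finer level. This comparison of levels resembles the method of Lepski (1991).

**Lemma 6.** *With posterior probability tending to one, $|\zeta|\le2E_n+o(1+|h|)$.*

*Proof.* Fix a level $\ell$ with $2m_0\le\ell\le M$, and let $v\in V_\ell^D$ be one coordinate of $\gamma^\ell-\gamma^{\ell/2}$. Its coefficients are bounded. By Lemma 4 and (A.5), for all $\theta$,

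$$\|v[\theta]\|_n\le\lambda:=\ell^{-\alpha}(\log n)^C.$$

Put $t=\lambda^{-1}\sqrt{\ell/n}\,\log n$. Then $t\le\ell^{1/2+\alpha}n^{-1/2}\log n\to0$.

In the original coordinates, call a point of the set in (H1) *bad* if $m<\ell$ and

$$|P_n\{(Y-g)\,v[\theta]\}|>t\lambda^2.$$

Take a bad point, refine its splines to level $\ell$, and add $\pm tv$ with the appropriate sign. This lowers RSS by at least $nt^2\lambda^2=\ell\log^2n$. On the cube of side $n^{-2}$ around the new coefficients, we have the following.

- $\bar{\mathcal L}$ is at least $e^{c\ell\log^2n}$ times its value at the bad point, since $\mathrm{RSS}(g)\lesssim n$.
- $W$ is at least $e^{-C\ell\log n}$ times its value at the bad point. Indeed, refinement does not increase $|\eta|_\infty$, and $n^{1/3}t\le\ell\log n$ because $\ell^{\alpha-1/2}\le n^{1/6}$.
- Before multiplication by $W$, level $\ell$ and the cube have prior mass at least $e^{-C\ell\log n}$, by (A.2).

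For each $\theta$, the integral of $\bar{\mathcal L}W$ over the bad points is at most its supremum over them. The integral over all levels and coefficients is at least $e^{c\ell\log^2n-C\ell\log n}$ times that supremum. Hence the bad points have posterior probability at most $e^{-c\ell\log^2n}$.

Take a union over levels and coordinates, and put $\bar v=\gamma^M-\gamma^m$. Telescoping gives, with posterior probability tending to one,

$$\sqrt n\,|P_n\{(Y-g_{u,f})\bar v[\theta]\}|\lessapprox\sum_{m<\ell\le M}\ell^{1/2-\alpha},$$

where $\ell$ runs over powers of two. This quantity is at most $E_n$. Now write

$$\begin{aligned}\zeta/\sqrt n={}&P_n\{(Y-g_{u,f})\bar v[\theta]\}+P_n\{(g_{u,f}-g_{0,f})\bar v[\theta]\}\\&+P_n\{(\epsilon-\rho)(\bar v[\theta^0]-\bar v[\theta])\}+P_n\{(\epsilon-\rho)(\gamma-\gamma^M)[\theta^0]\}.\end{aligned}$$

Multiply by $\sqrt n$. The second term is $\tilde O\{m_0^{-\alpha}(1+|h|)\}$ by (A.10). The third is $\tilde O(M\delta|h|)$ by (A.9) and (S4). The fourth is $\tilde O(\sqrt n\,\delta M^{-\alpha})=\tilde O(M^{1/2-\alpha})$ by (A.9), (A.5) and Lemma 4. □

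*Proof of Theorem 2 and Theorem 3(i).* Since $Z_n$ is tight, we may work on the event $|Z_n|\le C_0$, for an arbitrary fixed $C_0$. Let $R_n\to\infty$ be arbitrary, and fix $(m,f)\in\mathcal F$.

Suppose $h\in\sqrt n\,\mathcal U$ satisfies $|h|\ge R_n(1+E_n)$ and the inequality of Lemma 6. Then $1+E_n+|\zeta|=o(|h|)$. Lemma 5 and (A.11) give

$$F(h,f)\le F(0,f)e^{-c|h|^2},\qquad\inf_{|\tilde h|\le1}F(\tilde h,f)\ge F(0,f)e^{-|h|}.$$

At such $h$, the conditional posterior density given $(m,f)$ and $u\in\mathcal U$ is therefore at most $Ce^{-c|h|^2+|h|}$. Integrating, we obtain

$$\Pi\{|h|\le R_n(1+E_n)\mid X,Y\}\to1.\tag{A.12}$$

If $\kappa\le3/2$, then $E_n\lessapprox M^{3/2-\kappa}\lessapprox n^{1/2-\varrho_\kappa}$. Taking $R_n=\log n$ proves Theorem 3(i).

If $\kappa>3/2$, then $E_n\to0$. Let $R_n$ grow slowly. By (A.12) and Lemma 6, the posterior concentrates on those $(m,f)\in\mathcal F$ with $|\zeta|=o(1)$. For these, the conditional density of $h$ on $\sqrt n\,\mathcal U$ is proportional to

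$$\exp\Big\{\frac{2h\cdot Z_n-h^\top\mathcal Ih}{2\sigma_0^2}+o(1+|h|^2)\Big\},$$

uniformly in $(m,f)$. The sets $\sqrt n\,\mathcal U$ exhaust the whole space. By dominated convergence, these conditional laws approach $N(\mathcal I^{-1}Z_n,\sigma_0^2\mathcal I^{-1})$ uniformly in total variation. Averaging over $(m,f)$ proves Theorem 2. □

*Proof of Corollary 1.* Let $\mathcal E_D$ be the integrated likelihood ratio for $D$ terms. By (A.3) and $\kappa>3/2$, we have $\mathcal E_{D_0}\ge e^{-o(n^{1/4})}$ with probability tending to one. On the other hand,

$$\mathbb E_0\sum_{D>D_0}e^{-(D-D_0)n^{1/4}}\mathcal E_D\le2e^{-n^{1/4}}.$$

Markov's inequality excludes $D>D_0$.

Let $D<D_0$. For large $C$, the set where $m>Cn^{1/4}$ or $|\eta|_\infty>\log n+1$ has prior mass at most $e^{-(D_0+1)n^{1/4}}$. It is excluded in the same way. On its complement, Lemma 3 and (A.5), with $M\asymp n^{1/4}$, give $\|g-g_0\|_n\ge c$. The argument of (A.4), with $\nu=n^{1/4}$, bounds the contribution of this complement to $\mathcal E_D$ by $e^{-cn}$. □

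### A.6 Proof of Theorem 3(ii)

**The design.** Take $p=2$, $D=1$ and $\theta^0=\pi/2$, so that the index is $x_2$. Give $X$ the density

$$\frac1\pi\Big\{1-\frac{x_1}{2\max(1-x_2^2,\,3/4)}\Big\}$$

on the disc. Then B1 holds, and B3 holds with $k_0=0$. The variable $X_2$ has density $w$, and $\mathbb E(X_1\mid X_2=t)=-1/6$ for $|t|\le1/2$. Our $f^0$ will be supported in $[-1/2,1/2]$. Since $S=-x_1(f^0)'(x_2)$, this gives $\gamma=(f^0)'/6$.

**The ridge function.** Choose $\kappa<\kappa_1<\kappa_2<3/2$ such that

$$\frac{\kappa_1+\kappa_2-1}{2\kappa_2+1}<\varrho.$$

For a large power of two $N$, put $n=\lceil N^{2\kappa_2+1}\rceil$, and let $M$ be the least power of two above $N\log^2N$. Then $N^{-\kappa_2}\lesssim\delta\lessapprox N^{-\kappa_2}$.

Let $s=N^{-\kappa_1}\sum_j(-1)^jB_j$, where the sum is over the level-$N$ B-splines supported in $[-1/2,1/2]$. Let $t_i$ be the level-$N$ knots in $[-1/4,1/4]$. At $t_i$, the derivative $s^{(K-1)}$ has a jump $J_i$ with $|J_i|\asymp N^{K-1-\kappa_1}$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$ and $\chi'(0)=1$, and set

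$$r(t)=\frac{N^{-\kappa_2}}{w(t)}\sum_i\operatorname{sign}(J_i)\,\chi^{(K)}\{M(t-t_i)\}.$$

The $i$-th bump contains no level-$M$ knot other than $t_i$. Integration by parts gives

$$\int\chi^{(K)}\{M(t-t_i)\}\,v(t)\,dt=0\quad(v\in V_M),$$

$$\int\chi^{(K)}\{M(t-t_i)\}\,s'(t)\,dt=(-1)^{K+1}M^{1-K}J_i.$$

Consequently,

$$r\perp V_M\ \text{in }L^2(w),\qquad|\langle r,s'\rangle_w|\asymp N^{1-\kappa_1-\kappa_2}(N/M)^{K-1}.\tag{A.13}$$

Also $\|s+r\|_{C^\kappa}\lesssim N^{\kappa-\kappa_1}$.

Let $f^0$ be the sum of the functions $s+r$ over a rapidly increasing sequence of values of $N$. Then $f^0\in C^\kappa$. We may choose the sequence so that, at each of its members,

$$f^0=s+r+f_-+f_+,\qquad\|f_-\|_{C^2}\le\log n,\qquad\|f_+\|_{C^1}\le1/n,$$

where $f_-$ and $f_+$ collect the earlier and the later terms. We work along the corresponding values of $n$.

Let $\mathcal P$ be the space of functions on $[-1/4,1/4]$ that are polynomials of degree below $K$ on each knot interval of level $N/2$. On all these intervals, $s$ is a rescaled copy of one fixed function that is not a polynomial. The other three summands lie within $O(N^{-\kappa_2})$ of $\mathcal P$. Hence, in $L^2[-1/4,1/4]$,

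$$\operatorname{dist}(f^0,\mathcal P)\asymp N^{-\kappa_1}.\tag{A.14}$$

In particular, $f^0$ is not constant, so B2 holds.

**Verification of (H1)–(H3).** Let $f^*$ be $s$ plus the level-$N$ approximant of $f_-$ from (S3). It has bounded coefficients, satisfies (H2), and has $\|f^*-f^0\|_\infty\lesssim N^{-\kappa_2}$. By (A.2), Lemma 1 applies with $\nu=N\log n$, which gives (H1).

Let $\gamma^m$ be the $L^2(w)$ projection of $\gamma$ onto $V_m$. We claim that the coefficients of the projection of any bounded $\psi$ are $O(\|\psi\|_\infty)$. Put $d_j=\|B_j\|_w^2$ for the level-$m$ basis. By equivalence of norms on each knot interval, the Gram matrix rescaled to unit diagonal is banded, with spectrum in a fixed interval $[c,C]$. The inverse of such a matrix has entries $O(\vartheta^{|i-j|})$ for a fixed $\vartheta<1$ (Demko et al., 1984). Also $|\langle\psi,B_j\rangle_w|\lesssim d_j\|\psi\|_\infty$ and $d_j/d_i\lesssim(1+|i-j|)^{1/2}$. The claim follows by summation.

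Apply the claim to $\gamma$ minus the spline whose coefficients are sampled values of $\gamma$, as in Lemma 4. It follows that $\|\gamma-\gamma^m\|_\infty$ and $|\Delta\xi^m|_\infty$ are bounded by a multiple of the modulus of continuity of $\gamma$ at $1/m$. This gives (H3). For $N\le m\le M$, it also gives

$$\|\gamma-\gamma^m\|_\infty\lessapprox N^{1-\kappa_1},\qquad|\Delta^q\xi^m|\lessapprox N^{3/2-\kappa_1}.\tag{A.15}$$

**The prior term.** On $\mathcal F$ we have $\|f-f^0\|_w\lessapprox N^{-\kappa_2}$. By (A.14), $\operatorname{dist}(f,\mathcal P)\gtrsim N^{-\kappa_1}$, which forces $m\ge N$.

On an interval of level $N/2$, only $\tilde O(1)$ coefficients of $f$ are active. By repeated summation, they differ from a polynomial sequence of degree below $q$ by $\tilde O(1)$ times the norm of their $q$-th differences. Summing over these intervals and using (S2) gives

$$\operatorname{dist}(f,\mathcal P)\lessapprox N^{-1/2}|\Delta^q\eta|.$$

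With (A.15), we obtain $|\Delta^q\xi^m|\lessapprox N|\Delta^q\eta|$. Since $N|u|\to0$ polynomially fast on $\mathcal U$,

$$|\mathrm{pen}|\lessapprox mN|u|\lessapprox M^2|h|/\sqrt n\lessapprox N^{3/2-\kappa_2}|h|.$$

**The bias term.** The noise part of $\zeta$ is, given the design, one of $O(\log n)$ centered Gaussian variables with bounded variance. So it is $\tilde O(1)$. By (A.5), and since $f,s\in V_m$,

$$\zeta=\sqrt n\,\langle r+f_-+f_+,\ \gamma-\gamma^m\rangle_w+\tilde O(1).$$

The function $f_-+f_+$ lies within $\tilde O(N^{-2})$ of $V_m$. By (A.15), it contributes $\tilde O(N^{-1-\kappa_1})$ to the inner product. By (A.13),

$$\langle r,\gamma-\gamma^m\rangle_w=\tfrac16\langle r,\ s'+r'+f_-'+f_+'\rangle_w=\tfrac16\langle r,s'\rangle_w+\tilde O(N^{1-2\kappa_2}).$$

Here we used $\|r\|_\infty\lesssim N^{-\kappa_2}$ and $\|r'\|_\infty\lessapprox N^{1-\kappa_2}$, together with the fact that $f_-'$ lies within $\tilde O(N^{-1})$ of $V_M$.

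Put $\zeta_*=\sqrt n\,\langle r,s'\rangle_w/6$. By (A.13), $|\zeta_*|$ equals $N^{3/2-\kappa_1}$ up to powers of $\log n$. Every error term above is polynomially smaller. Hence Lemma 5 gives, uniformly on $\mathcal U\times\mathcal F$,

$$\log\frac{F(h,f)}{F(0,f)}=\frac{2h\zeta_*-\mathcal Ih^2}{2\sigma_0^2}+o(h^2+\zeta_*^2).$$

**Conclusion.** Put $\Lambda=\zeta_*^2/(2\sigma_0^2\mathcal I)$, which grows like a power of $n$. Since $\kappa_1>1$, the unit interval around $\zeta_*/\mathcal I$ lies in $\sqrt n\,\mathcal U$. On that interval, the last display equals $\{1+o(1)\}\Lambda$. On the half-line

$$h\operatorname{sign}(\zeta_*)\le|\zeta_*|/(4\mathcal I),$$

it is at most $\Lambda/2$ for large $n$. The set $\sqrt n\,\mathcal U$ has length at most $n$, so this half-line has posterior probability tending to zero.

The posterior thus concentrates on one side of $\theta^0$, at distance at least $|\zeta_*|/(4\mathcal I\sqrt n)$. Up to powers of $\log n$, this distance is

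$$N^{1-\kappa_1-\kappa_2}\asymp n^{-(\kappa_1+\kappa_2-1)/(2\kappa_2+1)},$$

which is polynomially larger than $n^{-\varrho}$. Both assertions of Theorem 3(ii) follow. □
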